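\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\vep}{\varepsilon}
\newcommand{\sv}{{\boldsymbol{\sigma}}}
\newcommand{\tv}{{\boldsymbol{\tau}}}
\newcommand{\ev}{{\boldsymbol{\eta}}}
\newcommand{\xv}{{\boldsymbol{\xi}}}
\newcommand{\zv}{{\boldsymbol{\zeta}}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\DA}{\mathrm{DA}}

\begin{document}

\title{A short proof of the cooling criterion for the Digital Annealer's algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fukushima-Kimura, Kawamoto, Noda and Sakai determined the cooling schedules under which the Digital Annealer's Algorithm converges to the ground states, by reducing the question to Hajek's theorem on simulated annealing. We give a short, self-contained proof of their result. Necessity and sufficiency both follow from one inequality, which compares any two configurations with a two-state chain and is proved by summation by parts. The argument also yields Hajek's criterion for general weakly reversible chains in discrete time.
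\end{abstract}

\maketitle

\section{Introduction}

Many combinatorial optimization problems amount to minimizing an energy function of finitely many spins. Simulated annealing \cite{SA1983} searches for a minimizer, or ground state, by means of a Markov chain whose uphill moves become rarer as a temperature is lowered. Hajek \cite{Hajek88} found exactly how fast the cooling may be. The chain converges in probability to the ground states if and only if its inverse temperatures satisfy $\sum_k e^{-\beta_k\gamma^*}=\infty$, where $\gamma^*$ is the largest depth of a non-global local minimum.

The algorithm of Fujitsu's Digital Annealer \cite{DA2019}, abbreviated DA, tests all spins in parallel and then flips one of those that passed the test. Fukushima-Kimura, Kawamoto, Noda and Sakai \cite{FKNS} showed that its stationary distribution is in general not the Gibbs distribution, and that Hajek's criterion is valid for it nevertheless. Their proof of the criterion checks the hypotheses of \cite[Theorem 2]{Hajek88}, so the difficulty lies in that theorem. Finite-horizon schedules for the DA were recently studied in \cite{FS2026}, where the asymptotic criterion is again drawn from \cite{Hajek88}.

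There are several approaches to results of this kind. Hajek estimates when and where the process leaves a cup of the energy landscape, by induction over nested cups. Tsitsiklis \cite{Tsitsiklis89} finds the orders of magnitude of the multi-step transition probabilities of approximately stationary chains, and applies them to annealing over long time intervals. Catoni \cite{Catoni92,Catoni99} and Trouv\'e \cite{Trouve96} develop large deviation estimates along the hierarchy of cycles, which also give rates of convergence. Holley and Stroock \cite{HS88} treat reversible dynamics through functional inequalities for the Gibbs distribution.

The work closest to ours is that of Connors and Kumar \cite{CK88,CK89}, continued by Niemiro and Pokarowski \cite{NP95}. Connors and Kumar define the recurrence order of a state $\sv$ as the critical exponent $c$ for the convergence of $\sum_k e^{-c\beta_k}\mathbb{P}(X_k=\sv)$, and they show that these orders obey a balance equation across every cut of the state space. They obtain convergence in the Ces\`aro sense and a criterion for a ground state to be hit almost surely. The idea of balancing such weighted sums across cuts is theirs, and it is our starting point.

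In this paper, we carry out that balance on a finite time interval and keep the two boundary terms. The result is a single inequality, Proposition \ref{prop:main}, which bounds both the time spent in a shallow state and the probability of having crossed a high barrier at a given time. Together, these two bounds give convergence in probability. We thus prove the theorem of \cite{FKNS} in full, without a hierarchy of cups or cycles, an induction on the depth, stopping times, or stationary distributions. No result from the literature is used in the proof.

\section{Digital Annealer's Algorithm}\label{sec:DA}

Let $V$ be a nonempty finite set, let $\Omega=\{-1,+1\}^V$, and let $H:\Omega\to\mathbb{R}$ be any function. The case considered in \cite{FKNS} is the Ising Hamiltonian $H(\sv)=-\frac12\sum_{x,y}J_{x,y}\sigma_x\sigma_y-\sum_x h_x\sigma_x$. We write $\GS$ for the set of minimizers of $H$, and $\sv^x$ for the configuration obtained from $\sv$ by reversing the spin at $x$.

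One step of the DA from $\sv$ at inverse temperature $\beta$ has two stages. First, a random set $S\subseteq V$ is formed by including each $x$ independently with probability $\exp(-\beta[H(\sv^x)-H(\sv)]^+)$. Then the spin at a uniformly chosen element of $S$ is reversed; if $S$ is empty, the chain stays at $\sv$. Let $P^{\DA}_\beta$ be the resulting transition matrix.

We call each pair $\{\sv,\sv^x\}$ an \emph{edge}, and a \emph{path} is a finite sequence of configurations in which consecutive terms form edges. The \emph{height} of an edge or a path is the largest value of $H$ on it. The DA moves only along edges. Since a given element of $S$ is chosen with probability $1/|S|\in[1/|V|,1]$, every edge $\{\sv,\tv\}$ of height $\ell$ satisfies
\begin{equation}\label{eq:bounds}
\frac{1}{|V|}\,e^{-\beta(\ell-H(\sv))}\le P^{\DA}_\beta(\sv,\tv)\le e^{-\beta(\ell-H(\sv))}.
\end{equation}
We need nothing else about the dynamics.

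\begin{definition}[Barrier and depth]
Let $\Gamma(\sv,\tv)=\Gamma(\tv,\sv)$ be the least height of a path between $\sv$ and $\tv$. The \emph{barrier} from $\sv$ to $\tv$ and the \emph{depth} of $\sv$ are
\begin{equation}
b(\sv,\tv)=\Gamma(\sv,\tv)-H(\sv),\qquad d(\sv)=\min\{b(\sv,\tv):H(\tv)<H(\sv)\},
\end{equation}
where $d(\sv)=\infty$ for $\sv\in\GS$. We put $\gamma^*=\max_{\sv\notin\GS}d(\sv)$, with $\gamma^*=0$ if $H$ is constant.
\end{definition}

The local minima in the sense of \cite{FKNS,Hajek88} are the configurations with $d(\sv)>0$, and $d$ agrees with the depth defined there. Hence $\gamma^*$ is the largest depth of a local minimum outside $\GS$, and it is zero if there is none. We can now state the main theorem of \cite{FKNS}, which we prove in Section \ref{sec:proof}.

\begin{theorem}\label{thm:main}
Suppose that $0<\beta_1\le\beta_2\le\cdots$ and $\beta_k\to\infty$. Let $(X_k)_{k\ge0}$ be a Markov chain on $\Omega$, with any initial distribution, whose $k$-th step has transition matrix $P^{\DA}_{\beta_k}$. Then
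\begin{equation}\label{eq:criterion}
\lim_{k\to\infty}\mathbb{P}(X_k\in\GS)=1
\qquad\text{if and only if}\qquad
\sum_{k=1}^\infty e^{-\beta_k\gamma^*}=\infty.
\end{equation}
\end{theorem}

For instance, the schedule $\beta_k=\gamma^{-1}\log(k+1)$ with $\gamma>0$ succeeds exactly when $\gamma\ge\gamma^*$.

\section{Probability flows}\label{sec:flows}

Write $\lambda_k=e^{-\beta_k}$ and $P_k=P^{\DA}_{\beta_k}$, and let $\mu_k$ be the law of $X_k$. The numbers $\lambda_k$ lie in $(0,1)$, are nonincreasing, and tend to zero. The smallest system shows what to look for.

\begin{example}\label{ex:onespin}
If $|V|=1$, then $\Omega=\{\sv,\tv\}$ and
\[
\mu_k(\tv)-\mu_{k-1}(\tv)=\lambda_k^{b(\sv,\tv)}\mu_{k-1}(\sv)-\lambda_k^{b(\tv,\sv)}\mu_{k-1}(\tv).
\]
Summing over $m<k\le n$ gives
\[
\mu_n(\tv)+\sum_{k=m+1}^n\lambda_k^{b(\tv,\sv)}\mu_{k-1}(\tv)
=1-\mu_m(\sv)+\sum_{k=m+1}^n\lambda_k^{b(\sv,\tv)}\mu_{k-1}(\sv).
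\]
\end{example}

Up to a constant, this identity survives as an inequality for any two configurations of any system, even if both barriers are raised by the same amount $s$.

\begin{prop}\label{prop:main}
Let $K=(1+|V|^2)^{|\Omega|}$. Let $0\le m<n$, let $\mu_m$ be any probability distribution on $\Omega$, and let $\mu_k=\mu_{k-1}P_k$ for $m<k\le n$. Then, for all $\sv\ne\tv$ and $s\ge0$,
\begin{equation}\label{eq:main}
\lambda_n^s\mu_n(\tv)+\sum_{k=m+1}^n\lambda_k^{b(\tv,\sv)+s}\mu_{k-1}(\tv)
\le K\bigg(1-\mu_m(\sv)+\sum_{k=m+1}^n\lambda_k^{b(\sv,\tv)+s}\mu_{k-1}(\sv)\bigg).
\end{equation}
\end{prop}

\begin{proof}
Put $u=\Gamma(\sv,\tv)+s$. For $\ev\in\Omega$ and $A\subseteq\Omega$, define
\[
T(\ev)=\sum_{k=m+1}^n\lambda_k^{u-H(\ev)}\mu_{k-1}(\ev),
\qquad
M(A)=1-\mu_m(\sv)+\sum_{\ev\in A}T(\ev).
\]
The claim then reads $\lambda_n^s\mu_n(\tv)+T(\tv)\le KM(\{\sv\})$.

Let $A$ be a set containing $\sv$ but not $\tv$. Among the edges between $A$ and $\Omega\setminus A$, select one of least height. Call this height $\ell$, and let $\xv$ be the endpoint of the selected edge outside $A$. Every path from $\sv$ to $\tv$ leaves $A$, so $\ell\le\Gamma(\sv,\tv)\le u$. The mass $q_k=\mu_k(\Omega\setminus A)$ changes by the flow out of $A$ minus the flow into $A$. Keeping only the selected edge in the latter and using \eqref{eq:bounds}, we get
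\begin{align}
q_k-q_{k-1}
&=\sum_{\ev\in A}\sum_{\zv\notin A}\big(\mu_{k-1}(\ev)P_k(\ev,\zv)-\mu_{k-1}(\zv)P_k(\zv,\ev)\big)\notag\\
&\le|V|\sum_{\ev\in A}\lambda_k^{\ell-H(\ev)}\mu_{k-1}(\ev)-\frac1{|V|}\lambda_k^{\ell-H(\xv)}\mu_{k-1}(\xv).\label{eq:flow}
\end{align}
Multiply \eqref{eq:flow} by $w_k=\lambda_k^{u-\ell}$ and sum over $m<k\le n$. The right-hand side becomes $|V|\sum_{\ev\in A}T(\ev)-T(\xv)/|V|$. Since the weights $w_k$ are nonincreasing and at most $1$, the left-hand side becomes
\[
w_nq_n-w_{m+1}q_m+\sum_{k=m+1}^{n-1}(w_k-w_{k+1})q_k
\;\ge\;w_n\mu_n(\tv)-\big(1-\mu_m(\sv)\big).
\]
Rearranging and using $|V|\ge1$, we obtain
\begin{equation}\label{eq:cut}
\lambda_n^{u-\ell}\mu_n(\tv)+T(\xv)\le|V|^2M(A).
\end{equation}

Now start from $A=\{\sv\}$ and keep adding $\xv$ to $A$, stopping when $\xv=\tv$. By \eqref{eq:cut}, each addition multiplies $M(A)$ by at most $1+|V|^2$. At every stage, the right-hand side of \eqref{eq:cut} is therefore at most
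\[
(1+|V|^2)^{|A|}M(\{\sv\})\le\tfrac12KM(\{\sv\}),
\]
because $|A|<|\Omega|$. The last stage gives $T(\tv)\le\frac12KM(\{\sv\})$. Moreover, the selected edges connect $\sv$ to $\tv$, so at some stage $\ell\ge\Gamma(\sv,\tv)$, that is, $u-\ell\le s$. That stage gives $\lambda_n^s\mu_n(\tv)\le\frac12KM(\{\sv\})$. Adding these two bounds proves the claim.
\end{proof}

We use two special cases. Write $P_{m,n}=P_{m+1}\cdots P_n$. Taking $s=0$ and $\mu_m(\sv)=1$, and keeping only the first term on the left of \eqref{eq:main}, we find that high barriers are rarely crossed:
\begin{equation}\label{eq:cross}
P_{m,n}(\sv,\tv)\le K\sum_{k=m+1}^n\lambda_k^{b(\sv,\tv)}\qquad\text{whenever }\sv\ne\tv.
\end{equation}

Next, fix $\delta>0$ such that distinct values of the function $b$ differ by at least $\delta$; this is possible because $\Omega$ is finite. If $d(\tv)\le r<\infty$, choose $\sv$ with $H(\sv)<H(\tv)$ and $b(\tv,\sv)=d(\tv)$, and take $s=r-d(\tv)$. Since $b(\sv,\tv)>b(\tv,\sv)$, we have $b(\sv,\tv)+s\ge r+\delta$. Keeping only the second term on the left of \eqref{eq:main}, we find that shallow states are rarely occupied:
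\begin{equation}\label{eq:occupy}
\sum_{k=m+1}^n\lambda_k^r\,\mu_{k-1}(\tv)\le K\bigg(1+\sum_{k=m+1}^n\lambda_k^{r+\delta}\bigg)\qquad\text{whenever }d(\tv)\le r<\infty.
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of necessity]
Suppose that $\sum_k\lambda_k^{\gamma^*}<\infty$. Then $\gamma^*>0$, and there is $\sv\notin\GS$ with $d(\sv)=\gamma^*$. Every $\tv\in\GS$ satisfies $b(\sv,\tv)\ge\gamma^*$. By \eqref{eq:cross}, for all sufficiently large $m$ and all $n>m$,
\[
\sum_{\tv\in\GS}P_{m,n}(\sv,\tv)\le K|\Omega|\sum_{k>m}\lambda_k^{\gamma^*}\le\frac12.
\]
We can choose such an $m$ with $\mu_m(\sv)>0$. Indeed, by \eqref{eq:bounds}, the chain has positive probability of walking to $\sv$ and then going back and forth along an edge any prescribed number of times. Hence $\mathbb{P}(X_n\notin\GS)\ge\mu_m(\sv)/2>0$ for all $n>m$, and $\mathbb{P}(X_n\in\GS)$ does not tend to $1$.
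\end{proof}

\begin{proof}[Proof of sufficiency]
Suppose that $\sum_k\lambda_k^{\gamma^*}=\infty$. Fix $\tv\notin\GS$; we must show that $\mu_n(\tv)\to0$. Put $r=d(\tv)$ and $D=\{\sv:d(\sv)\le r\}$, so that $\tv\in D$. Since $r\le\gamma^*$, we have $\sum_k\lambda_k^r=\infty$.

We first check that
\begin{equation}\label{eq:far}
b(\sv,\tv)\ge r+\delta\qquad\text{for every }\sv\notin D.
\end{equation}
As $r$ is a value of $b$, it suffices to show that $b(\sv,\tv)\le r$ implies $d(\sv)\le r$. If $H(\tv)<H(\sv)$, this holds by the definition of $d$. If $H(\tv)=H(\sv)$, we can go from $\sv$ to $\tv$ and on to a configuration of lower energy without exceeding the height $H(\sv)+r$, so it holds again. The case $H(\tv)>H(\sv)$ cannot occur, for it would give $r=d(\tv)\le b(\tv,\sv)<b(\sv,\tv)\le r$.

Given $0\le m<n$, let
\[
L=\sum_{k=m+1}^n\lambda_k^r,\qquad\vep=\sum_{k=m+1}^n\lambda_k^{r+\delta}.
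\]
Summing \eqref{eq:occupy} over the elements of $D$ gives $\sum_{k=m+1}^n\lambda_k^r\mu_{k-1}(D)\le K|\Omega|(1+\vep)$. So there is a time $j$ with $m\le j<n$ and $\mu_j(D)\le K|\Omega|(1+\vep)/L$. Since $\mu_n=\mu_jP_{j,n}$, it follows from \eqref{eq:cross} and \eqref{eq:far} that
\begin{equation}\label{eq:final}
\mu_n(\tv)\le\mu_j(D)+\max_{\sv\notin D}P_{j,n}(\sv,\tv)\le\frac{K|\Omega|(1+\vep)}{L}+K\vep.
\end{equation}

Finally, fix $R>0$. For each large $n$, let $m$ be the largest index for which $L\ge R$. Because $\sum_k\lambda_k^r$ diverges, this index exists and tends to infinity with $n$. Its maximality gives $L\le R+1$, and so $\vep\le(R+1)\lambda_{m+1}^\delta\to0$. By \eqref{eq:final}, $\limsup_n\mu_n(\tv)\le K|\Omega|/R$. Letting $R\to\infty$ completes the proof.
\end{proof}

\section{Concluding remarks}

The proof of sufficiency treats one configuration at a time. It shows that $\mathbb{P}(X_n=\tv)\to0$ for every $\tv\notin\GS$ with $\sum_k e^{-\beta_kd(\tv)}=\infty$, whether or not the series in \eqref{eq:criterion} diverges. In particular, this holds under every cooling schedule when $\tv$ is not a local minimum, as was known from \cite{Hajek88}.

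The argument also covers Hajek's setting in discrete time. There, $\Omega$ is a finite strongly connected directed graph, the bounds \eqref{eq:bounds} hold along its arrows with arbitrary positive constants in place of $1/|V|$ and $1$, and weak reversibility means that $\Gamma$ is symmetric. In the proof of Proposition \ref{prop:main}, let $\ell$ be the least height of an arrow leaving $A$. By the symmetry of $\Gamma$, some arrow of height at most $\ell$ enters $A$; select it, and let $\xv$ be its starting point. Then \eqref{eq:flow} holds with other constants, and the selected arrows contain a path from $\tv$ to $\sv$, so the proposition follows with another $K$. In Section \ref{sec:proof}, one only has to replace the back-and-forth walk by a closed path through $\sv$.

Our method does not give useful rates. Although \eqref{eq:final} is an explicit finite-time bound, the constant $K$ is doubly exponential in $|V|$. For optimal convergence exponents we refer to \cite{Catoni92,Catoni99,Trouve96} and, for the DA, to \cite{FS2026}. As in \cite{FKNS}, the dynamic offset used by the hardware is not part of the model.

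\end{document}
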